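\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\vapep}{\textsc{Valued APEP}}
\newcommand{\vwsp}{\textsc{Valued WSP}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}

\title{Valued Authorization Policy Existence Problem:\\ A Short Proof for User-Independent $t$-wbounded Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The valued authorization policy existence problem (Valued APEP) asks for a cheapest policy that gives each of $k$ resources at least one user, where penalties are charged for violating authorizations and constraints. Crampton, Eiben, Gutin, Karapetyan and Majumdar proved that it can be solved in time $\cO^*\big(\binom{t+2^k-1}{t}\big)$ when the constraints are user-independent and form a $t$-wbounded set, $t$ is given, and penalties can be computed in polynomial time. Their proof enumerates user profiles and solves a weighted matching problem for each of them.

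We give a short, self-contained proof that needs neither step. It builds policies one user at a time and, among partial policies that are rearrangements of one another, keeps only a cheapest one. Correctness follows from a single exchange. Under the same assumptions, the algorithm also runs in time $\cO^*(k^t)$. Unlike the original algorithm, it may use exponential space.
\end{abstract}

\section{Introduction}\label{sec:intro}

An organization that grants its users access to resources has to respect two kinds of rules. Some concern individuals, and say who may be trusted with what. Others concern the policy as a whole, and say, for instance, that nobody may both raise and approve a payment. Berg\'e \emph{et al.}~\cite{BCGW} formalized the question of whether all the rules can be met as the \textsc{Authorization Policy Existence Problem} (APEP). Crampton \emph{et al.}~\cite{CEGKM} attached a penalty to each violation, and called the problem of minimizing the total penalty \vapep.

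The main result of~\cite{CEGKM} is an algorithm for instances that satisfy two conditions. The constraints must be \emph{user-independent}, so that renaming the users does not affect their penalties. They must also form a \emph{$t$-wbounded} set, which roughly means that a policy with more than $t$ authorizations can be trimmed at no cost. With $k$ resources, $t$ given, and penalties computable in polynomial time, the running time is $\cO^*\big(\binom{t+2^k-1}{t}\big)$.

The proof in~\cite{CEGKM} first fixes a \emph{user profile}, which prescribes how many users receive each set of resources. It then has to decide which users these should be. For this purpose it constructs a weighted bipartite graph, translates between policies and perfect matchings, and calls the Hungarian method. A separate branching procedure generates the profiles.

In this paper, we prove the same theorem without any of these constructions. We write a policy as a list of sets of resources, one set for each user. If an initial part of the list is rearranged, then the constraints do not notice, and the remaining users keep their sets. Hence we may grow lists from left to right, and keep only a cheapest one from each group of rearrangements. This is a weighted form of the user-by-user method that Cohen \emph{et al.}~\cite{CCGGJ} developed for the \textsc{Workflow Satisfiability Problem} (WSP). The proof relies on nothing beyond sorting and the formula for the number of multisets. A second count shows that, under the same assumptions, the running time is also $\cO^*(k^t)$, which sharpens the bound $\cO^*(2^{kt})$ stated in~\cite{CEGKM}.

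Section~\ref{sec:background} contains the definitions and Section~\ref{sec:bound} the whole proof. We compare it with earlier work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusions}.

\section{Background}\label{sec:background}

Throughout, $U=\{u_1,\dots,u_n\}$ is a set of \emph{users} and $R$ is a set of $k$ \emph{resources}, where $n,k\ge1$. An \emph{authorization relation}, or simply a \emph{relation}, is a set $A\subseteq U\times R$. Its \emph{size} is $|A|$, and we put $A(u)=\{r\mid (u,r)\in A\}$. It is \emph{complete} if every resource lies in some $A(u)$. All definitions in this section follow~\cite{CEGKM}.

\subsection{Valued APEP}

A \emph{weighted constraint} $c$ assigns a penalty $w_c(A)\in\mathbb{N}$ to every relation $A$. A \emph{weighted user authorization function} $\omega$ assigns a penalty $\omega(u,T)\in\mathbb{N}$ to giving the set $T\subseteq R$ to the user $u$. It satisfies $\omega(u,\emptyset)=0$ and is \emph{monotone}: $\omega(u,T')\le\omega(u,T)$ whenever $T'\subseteq T$. For a set $C$ of weighted constraints, the \emph{weight} of $A$ is
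\[
 w(A)=\Omega(A)+w_C(A),\quad\text{where}\quad
 \Omega(A)=\sum_{u\in U}\omega(u,A(u))\quad\text{and}\quad
 w_C(A)=\sum_{c\in C}w_c(A).
\]

\begin{center}
\fbox{\begin{minipage}{.93\textwidth}
\vapep\\
\textbf{Input:} A tuple $\cI=(R,U,C,\omega)$ as above\\
\textbf{Output:} An \emph{optimal solution}, that is, a complete relation of least weight
\end{minipage}}
\end{center}
As in the proofs of~\cite{CEGKM}, the minimum is taken over complete relations. It exists because $U\times R$ is complete.

\subsection{User-independent and $t$-wbounded constraints}

\begin{definition}[user-independent]
A weighted constraint $c$ is \emph{user-independent} if, for all relations $A$ and all permutations $\sigma$ of $U$, the relations $A$ and $\{(\sigma(u),r)\mid(u,r)\in A\}$ have the same value of $w_c$.
\end{definition}

\begin{definition}[$t$-wbounded]
A set $C$ of weighted constraints is \emph{$t$-wbounded} if every complete relation $A$ of size greater than $t$ has a complete proper subset $A'$ with $w_C(A')\le w_C(A)$.
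\end{definition}

\subsection{Running times}

The notation $\cO^*$ hides factors polynomial in the size of the input, and logarithms are to base~$2$. We use the same conventions as the algorithm of~\cite{CEGKM}: the integer $t$ is supplied with the instance, and each value of $\omega$ and $w_c$ can be computed in polynomial time. We do not assume that $\omega$ is given as a table, so $\cO^*$ does not hide a factor of $2^k$.

\section{$t$-wbounded user-independent constraints}\label{sec:bound}

We begin with the only use of $t$-wboundedness. The argument is that of~\cite[Lemma~2]{CEGKM}.

\begin{lemma}\label{lem:small}
If $C$ is $t$-wbounded, then some optimal solution has size at most $t$. In particular, $t\ge k$.
\end{lemma}

\begin{proof}
Take an optimal solution $A$ of least size. If $|A|>t$, then some complete $A'\subsetneq A$ has $w_C(A')\le w_C(A)$, and $\Omega(A')\le\Omega(A)$ by monotonicity. Then $A'$ is a smaller optimal solution, a contradiction. So $|A|\le t$, while $|A|\ge k$ by completeness.
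\end{proof}

A \emph{list} is a sequence $x=(T_1,\dots,T_i)$ of subsets of $R$, where $0\le i\le n$. We read it as giving $T_j$ to $u_j$, and define its \emph{size} and \emph{cost} by
\[
 |x|=\sum_{j=1}^i|T_j|\qquad\text{and}\qquad \Omega(x)=\sum_{j=1}^i\omega(u_j,T_j).
\]
Thus relations are the same thing as lists of length $n$, and rearranging the entries of such a list amounts to permuting the users. We write concatenation as juxtaposition.

\begin{center}
\fbox{\begin{minipage}{.93\textwidth}
\textbf{Algorithm.} Let $L_0$ consist of the empty list. In round $i=1,\dots,n$:
\begin{enumerate}
 \item Form all \emph{candidates} $xT$, where $x\in L_{i-1}$, $T\subseteq R$ and $|T|\le t-|x|$.
 \item Divide the candidates into \emph{classes}, two being in the same class when they are rearrangements of one another. Let $L_i$ consist of one cheapest candidate from each class.
\end{enumerate}
Return a relation of least weight among the complete relations in $L_n$.
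\end{minipage}}
\end{center}

For example, let $R=\{a,b\}$ and $t=2$. Suppose that giving $\{a\}$ or $\{b\}$ costs $0$ or $1$, respectively, for $u_1$, and $1$ or $5$ for $u_2$. Round~1 discards nothing. In round~2, the lists $(\{a\},\{b\})$ and $(\{b\},\{a\})$ form a class. They cost $5$ and $2$, so only the second is kept. The next lemma shows that such decisions are safe.

\begin{lemma}\label{lem:exchange}
If all constraints in $C$ are user-independent and $t\ge k$, then the algorithm returns a relation of least weight among all complete relations of size at most $t$.
\end{lemma}

\begin{proof}
Call a relation \emph{good} if it is a lightest complete relation of size at most $t$. We show by induction on $i$ that some good relation begins with a member of $L_i$. For $i=0$ this holds because $\{u_1\}\times R$ is complete and has size $k\le t$.

Take a good relation that begins with a member of $L_{i-1}$, and write it as $xy$, where $x$ has length $i$. Since $|x|\le t$, the list $x$ is a candidate in round $i$. Hence $L_i$ contains a rearrangement $x'$ of $x$ with $\Omega(x')\le\Omega(x)$. The relation $x'y$ arises from $xy$ by permuting users, so it is complete, has the same size, and has the same value of $w_C$. The entries of $y$ have not moved, and therefore
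\[
 w(x'y)-w(xy)=\Omega(x')-\Omega(x)\le0 .
\]
So $x'y$ is good, which completes the induction. Thus $L_n$ contains a good relation. As all members of $L_n$ have size at most $t$, the relation returned is good.
\end{proof}

It remains to count the work.

\begin{lemma}\label{lem:time}
Let $p$ be the largest number of classes in any round. Then the algorithm runs in time $\cO^*(p)$, and $p\le\binom{t+2^k-1}{t}$.
\end{lemma}

\begin{proof}
If candidates $xT$ and $x'T$ of round $i$ lie in the same class, then $x$ and $x'$ are rearrangements of one another and both belong to $L_{i-1}$, so $x=x'$. Thus the members of a class have different last entries. They all have the same $i$ entries up to order, so a class has at most $i$ members, and a round has at most $np$ candidates.

Each candidate takes polynomial time to form and evaluate. To find the classes, sort the entries of each candidate, and then sort the candidates by the resulting lists. This takes time $\cO^*(p)$, because $p\le2^{kn}$ makes $\log(np)$ polynomial. The final step examines at most $p$ relations.

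Within a round, a class is determined by its multiset of non-empty entries, which has at most $t$ elements. Pad it with copies of $\emptyset$ to exactly $t$ elements. Different classes then give different multisets of $t$ subsets of $R$, and there are $\binom{t+2^k-1}{t}$ such multisets.
\end{proof}

We can now deduce the main result of Crampton \emph{et al.}~\cite[Theorem~3]{CEGKM}.

\begin{theorem}\label{thm:main}
An instance $(R,U,C,\omega)$ of \vapep\ in which $C$ is $t$-wbounded and every constraint is user-independent can be solved in time $\cO^*\big(\binom{t+2^k-1}{t}\big)$, and hence in time
\[
 \cO^*\big(\min(2^{kt},\,t^{2^k-1})\big)=\cO^*\big(2^{\min(kt,\,(2^k-1)\log t)}\big).
\]
\end{theorem}

\begin{proof}
The algorithm returns an optimal solution by Lemmas~\ref{lem:small} and~\ref{lem:exchange}, and Lemma~\ref{lem:time} gives the first bound. There are no more multisets of $t$ subsets of $R$ than sequences of $t$ subsets, so the binomial coefficient is at most $2^{kt}$. Also,
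\[
 \binom{t+2^k-1}{t}=\prod_{j=1}^{2^k-1}\Big(1+\frac tj\Big)\le 2\,t^{2^k-1}.
\]
Indeed, the first factor is at most $2t$. Further factors occur only if $k\ge2$, in which case $t\ge2$ and each of them is at most $1+t/2\le t$.
\end{proof}

The proof of the theorem is now finished. The count in Lemma~\ref{lem:time} used only the fact that a candidate has at most $t$ non-empty entries. Using its size gives a further bound.

\begin{corollary}\label{cor:kt}
Under the assumptions of Theorem~\ref{thm:main}, the same algorithm runs in time $\cO^*(k^t)$.
\end{corollary}

\begin{proof}
Order $R$ and fix a round. Given a class, write each of its non-empty entries, with multiplicity, as an increasing word over $R$. Concatenate these words in non-increasing order of their first letters. The last letter of each word is then at least the first letter of the next. So the words are the maximal strictly increasing runs of the concatenation, which therefore determines the class. Its length is at most $\min(t,kn)$. Hence $p\le(kn+1)k^t$, and Lemma~\ref{lem:time} applies.
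\end{proof}

\begin{remark}
For user-independent constraints and $\ell\ge1$, Crampton \emph{et al.} also minimize the weight over complete relations that give resources to at most $\ell$ users~\cite[Lemma~7]{CEGKM}. To obtain this variant, admit $xT$ as a candidate when it has at most $\ell$ non-empty entries. The proofs of Lemmas~\ref{lem:exchange} and~\ref{lem:time} apply with the number of non-empty entries in place of size, and give their running time $\cO^*\big(\binom{\ell+2^k-1}{\ell}\big)$.
\end{remark}

\section{Related work and discussion}\label{sec:related}

The only earlier proof of Theorem~\ref{thm:main} known to us is that of Crampton \emph{et al.}~\cite{CEGKM}. We have kept its first step, Lemma~\ref{lem:small}. Our classes correspond to its user profiles, and their number is bounded by the same standard count.

The remaining steps are removed or shortened. Lemma~5 of~\cite{CEGKM} realizes a profile by a minimum-weight perfect matching and relies on the Hungarian method~\cite{Kuhn}. Lemma~6 includes a procedure for enumerating profiles, and Lemma~7 selects the profiles of complete relations and combines the two algorithms. The exchange in Lemma~\ref{lem:exchange} takes the place of all of these. Our algorithm handles only actual lists, so it never has to construct a relation from a profile. With lists, Lemma~4 of~\cite{CEGKM}, which says that the profile determines $w_C$, is just the definition of user-independence. Finally, one product formula replaces the case analysis of their Observation~2.

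The method of processing users in turn and retaining one representative of each class of partial solutions is due, for WSP, to Cohen \emph{et al.}~\cite{CCGGJ}. Their algorithm is unweighted and gives each resource a single user. Later algorithms for WSP~\cite{KGG} and \vwsp~\cite{CGK} enumerate patterns and compute matchings instead, and~\cite{CEGKM} carries that approach over to relations. Dynamic programming over vectors of counts is also familiar in other fields, such as inference in graphical models~\cite{BN}. We claim no novelty for the technique. Our contribution is to show that it proves Theorem~\ref{thm:main} directly and with no loss in running time.

The encoding in Corollary~\ref{cor:kt} is the classical device behind Foata's fundamental transformation and the Lyndon factorization of words; see~\cite{Lothaire}. When $t=k$, the complete relations of size at most $t$ are the functions from $R$ to $U$, and our bound becomes $\cO^*(2^{k\log k})$. This agrees with the bound of~\cite{CGK} for \vwsp\ with user-independent constraints.

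The original algorithm has one advantage. It treats profiles independently and can therefore be run in polynomial space, whereas ours stores up to $\cO^*(p)$ lists. The theorem of~\cite{CEGKM} makes no assertion about space, so it is obtained here in full.

\section{Concluding remarks}\label{sec:conclusions}

For user-independent, $t$-wbounded constraints, \vapep\ can be solved in a single pass over the users. Each assumption is needed at one point: $t$-wboundedness limits the size of the lists, and user-independence allows a prefix to be replaced by a cheaper rearrangement.

We have not implemented the algorithm. It would be interesting to learn how it compares with the mixed integer programming formulations of~\cite{CEGKM}, and whether its memory requirements are acceptable on their benchmark instances.

\end{document}
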